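# On the complexity of detecting any association in boolean and categorical databases

Claude

*Autonomous unpublished manuscript*

**Abstract**

Indices such as entropy, chi-square and lift serve to single out association rules whose body and head depend on one another. We show that even the coarsest question about such dependence is intractable. For a fixed $\varepsilon>0$, consider separating the databases in which *every* $2\times2$ contingency table is realized within $\varepsilon$ by some rule from those in which the body and head of every rule are independent within $\varepsilon$. Bodies and heads may have any length. For boolean databases, we prove that no polynomial-time algorithm does so unless $\mathrm{NP}\subseteq\bigcap_{\eta>0}\mathrm{DTIME}(2^{n^\eta})$. For categorical databases, with conditions $A\neq u$ allowed, we prove NP-hardness. In the same two senses, every continuous index of the contingency table is hard to approximate anywhere between its largest value under independence and its largest value overall. The boolean result rests on a quasi-random PCP of subexponential size whose honest answers lie, with high probability, in a code of arbitrarily small rate.

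## 1 Introduction

An association rule such as *bread, butter* $\Rightarrow$ *jam* is informative only if buying bread and butter changes the chance of buying jam. Support and confidence do not measure this, since both can be close to 1 for independent products. Many other indices have therefore been proposed, including leverage, lift, chi-square and entropy gain [7, 20]. Each is a function of the contingency table of the body and the head, and measures how far that table is from independence.

Angiulli, Ianni and Palopoli [1] analyzed the complexity of rule induction for support, confidence, gain and laplace, and asked for an analysis of further indices, entropy among them. One question underlies all indices of dependence at once. *If a database contains a frequent and nearly perfect association, can an efficient algorithm at least tell that it contains some association?*

To our knowledge, earlier results do not answer this question. Those of [1, 21] concern exact thresholds. Morishita [17] and Morishita and Sese [18] prove NP-hardness of finding a condition of optimal entropy or chi-square. Bessiere, Belaid and Lazaar [6] treat confidence when a given item must occur in the head. The closest approximation result is due to Feldman [9]: for a *prescribed* target attribute, it is NP-hard to tell whether some conjunction agrees with it on a fraction $1-\varepsilon$ of the tuples or none agrees on more than $1/2+\varepsilon$. That theorem says nothing about rules with other heads, so its negative instances may be full of associations.

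In this paper we answer the question negatively. From a propositional formula we build a boolean database with the following properties.

- If the formula is satisfiable, every contingency table is realized, within $\varepsilon$, by some rule.
- Otherwise, the frequency of *every* itemset is within $\varepsilon$ of the value it would have if all attributes were independent and identically distributed.

The construction is deterministic and takes time $2^{O(n^\eta)}$, for any chosen $\eta>0$. For categorical databases, with the conditions $A\neq u$ of [1], a simpler polynomial-time construction separates "every table" from "only nearly independent tables". For example, the largest entropy gain of a rule always lies between 0 and 1 bit. It follows that no polynomial-time algorithm estimates it within a constant additive error smaller than $1/2$, unless P = NP in the categorical case and unless NP has subexponential algorithms in the boolean case. The rules involved are long, as they must be, since rules of bounded size can be enumerated.

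The boolean case requires a new form of Khot's quasi-random PCP [15]. In a quasi-random PCP, the $K$ answers read from any proof of a false statement look independent. In Khot's construction and its adaptations [10, 16], an honest proof saves about one answer out of $K$. We need it to save almost all of them. We keep Khot's outline: minimum distance of codes, homogeneous constraints on polynomials, a low-degree test, and Hadamard codes. The new step is to query $K$ subspaces of small codimension in a common space. In suitable coordinates, a monomial of degree $d$ vanishes on at most $d$ of these subspaces, which leaves room to impose a code of small rate. Over a large field, the subspaces still behave like independent samples. The query pattern is modelled on the tests of Samorodnitsky and Trevisan [19], and its analysis uses ideas of Håstad [12] and of Håstad and Wigderson [13].

The paper is organized as follows. Section 2 gives the definitions and the known results we use. Section 3 constructs the PCP, presented as a hypergraph. Sections 4 and 5 deal with boolean and categorical databases, respectively. Section 6 derives the consequences for specific indices.

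## 2 Preliminaries

We adopt the model of [1].

**Definition 2.1** A *database* $T$ on a set of attributes $I$ is a multiset of tuples. An *atomic condition* is $A=u$ or $A\ne u$ for a categorical attribute $A$, and $A\in[l,u]$ or $A\notin[l,u]$ for a numeric one. A null value satisfies no atomic condition. A *condition* $C$ is a conjunction of atomic conditions on distinct attributes. Their number is the *size* $|C|$, and $fr(C)$ denotes the fraction of tuples satisfying $C$.

A *rule* $B\Rightarrow H$ consists of two conditions on disjoint nonempty sets of attributes, and has size $|B|+|H|$. It is *non-trivial* if each of its atomic conditions fails on some tuple.

In a *boolean* database every entry is 1 or null. Since $A\ne1$ then never holds, we identify a condition with an *itemset* $S\subseteq I$, requiring $A=1$ for all $A\in S$.

**Definition 2.2** The *table* of $B\Rightarrow H$ is $(x,y,z)=(fr(B\wedge H),fr(B),fr(H))$. The set of all possible tables is
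$$\Delta=\{(x,y,z): x\ge0,\ y\ge x,\ z\ge x,\ y+z-x\le1\}.$$
A table is *independent* if $x=yz$.

The *support* of the rule is $x$, its *confidence* $x/y$, its *$\theta$-gain* $x-\theta y$, its *leverage* $x-yz$, and its *lift* $x/(yz)$. Its normalized *chi-square* is $(x-yz)^2/(y(1-y)z(1-z))$. Its *entropy gain* is the mutual information, in bits, between the events $B$ and $H$.

**Definition 2.3** A database is *$\varepsilon$-independent* if $|x-yz|\le\varepsilon$ for every rule. It is *$\varepsilon$-universal* if every element of $\Delta$ is within $\varepsilon$, in each coordinate, of the table of some non-trivial rule. For $0<\varepsilon<1/16$, the problem $\mathrm{DETECT}_\varepsilon$ is: *given a database having one of these two properties, decide which.*

The table $(\frac12,\frac12,\frac12)$ shows that the two properties exclude each other when $\varepsilon<1/16$.

### 2.1 Complexity classes and known results

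Let $\mathrm{SUBEXP}=\bigcap_{\eta>0}\mathrm{DTIME}(2^{n^\eta})$. Besides Hoeffding's inequality and the Schwartz–Zippel lemma, we use three known results.

**Fact 2.1** (Austrin and Khot [5, Theorem 1.1]) *There are a constant $\gamma_0>0$ and a deterministic polynomial-time map from formulas to pairs consisting of a nonzero binary linear code and a number $\omega\in[\gamma_0,1/(1+\gamma_0)]$, with the following property. The relative distance of the code is at most $\omega$ if the formula is satisfiable, and at least $(1+\gamma_0)\omega$ otherwise.*

Relative distance is multiplicative under tensor products of codes. It is unchanged when a binary code is replaced by its span over an extension field, as one sees by expanding a codeword in a basis of the field.

**Fact 2.2** (Harsha, Kumar, Saptharishi and Sudan [11, Theorem 1.5], improving [4]) *There is a constant $\tau>0$ such that the following holds whenever $\alpha>\alpha'>(d/q)^\tau$. Let $f:\mathbb F_q^m\to\mathbb F_q$, and assign to each affine line a polynomial of degree at most $d$ on it. Suppose that, for a random line and a random point on it, this polynomial agrees with $f$ with probability at least $\alpha$. Then some polynomial of total degree at most $d$ agrees with $f$ on at least a fraction $\alpha-\alpha'$ of $\mathbb F_q^m$.*

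**Fact 2.3** (Label Cover [2, 3, 14]) *For every $\gamma>0$ there are alphabets $\Sigma,\Sigma'$ for which the following problem is NP-hard. The input is a biregular bipartite graph with sides $\mathcal U,\mathcal V$ and a map $\pi_{uv}:\Sigma\to\Sigma'$ for each edge. An edge is satisfied if $\pi_{uv}$ sends the label of $u$ to that of $v$. One must tell whether some labelling satisfies all edges or none satisfies more than a fraction $\gamma$.*

## 3 A quasi-random hypergraph of small rate

In this section $n$ is the size of the input formula, which we may assume to be large. The field $\mathbb F=\mathbb F_q$ has characteristic 2 and $q\ge n$. We write $\mathcal P_m$ for the space of polynomials over $\mathbb F$ in $m$ variables of total degree at most $d$, and $\mathcal P_m^*$ for its dual. The $i$th unit vector is $\mathbf e_i$. Terms $o(1)$ tend to zero as $n\to\infty$ with the constant parameters fixed, uniformly over all functions and strategies considered.

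Our goal is the following theorem.

**Theorem 3.1** *For all $\xi\in(0,1/4)$, $\eta>0$ and positive integers $b,C$, there are positive integers $r$ and $K\ge Cr$ and a deterministic algorithm with running time $2^{O(n^\eta)}$ as follows. It maps a formula to a set $V$ and a multiset $\mathcal X$ of $K$-tuples of elements of $V$, such that:*

*(a) If the formula is satisfiable, there are a colouring $\Lambda:V\to\mathbb F_2^b$ and a submultiset $\mathcal G$ with $|\mathcal G|\ge(1-2\xi)|\mathcal X|$ having the following property. For $X$ uniform in $\mathcal G$ and each position $j$, the colour $\Lambda(X_j)$ is uniform, and, conditioned on any possible value of $X_j$, the tuple $X$ is monochromatic with probability at least $2^{-r}$.*

*(b) If the formula is unsatisfiable, then for all functions $g_j:V\to[0,1]$,*
$$\Big|\mathbb E_{X\in\mathcal X}\prod_jg_j(X_j)-\prod_j\mathbb E_{v\in V}\,g_j(v)\Big|\le8^{-K}.$$

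We need three lemmas. The first is a variant of the homogeneous algebraic constraint problem of [15].

**Definition 3.1** A *constraint of width $\ell$* is a pair $(U,W)$, where $U$ is an $m\times\ell$ matrix with columns $u_1,\dots,u_\ell$ and $W$ is a subspace of $\mathbb F^\ell$. A polynomial $P\in\mathcal P_m$ *satisfies* it if $\sum_iw_iP(u_i)=0$ for all $w\in W$.

**Lemma 3.1** *Fix $d\ge2$ and $\xi,\sigma\in(0,1/2)$, and let $u$ be the least integer with $(1+\gamma_0)^u\ge(1+\ln(1/\sigma))/\xi$. From a formula one can compute a field of size $n^{O(1)}$, a number $m=O(n^{c_0u/d})$, where $c_0$ is an absolute constant, and a list of constraints of a common width $\ell=O(1)$, in time $2^{O(m\log n)}$, such that:*

*(a) if the formula is satisfiable, some nonzero $P\in\mathcal P_m$ satisfies at least a fraction $1-\xi$ of the list;*

*(b) otherwise, every nonzero $P\in\mathcal P_m$ satisfies at most a fraction $\sigma$.*

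**Proof.** Take the $u$th tensor power of the code of Fact 2.1. Let $G$ be its $\nu\times\kappa$ generator matrix, of rank $\kappa$, with indices starting at 0. Put $\omega_1=\omega^u$ and $\omega_2=(1+\gamma_0)^u\omega_1\le1$. The relative distance is at most $\omega_1$ in the satisfiable case and at least $\omega_2$ otherwise. The number $s=\lceil\ln(1/\sigma)/\omega_2\rceil$ is bounded by a constant, and
$$s\omega_1\le\xi,\qquad(1-\omega_2)^s\le\sigma.$$

Let $m_0$ be least such that $n_0:=m_0^{d-1}\ge2\kappa\nu+\kappa$, and let $q$ be the least power of two with $q\ge nn_0$. Define
$$\beta(Y)=Y^{n_0-\kappa}+\sum_{i<\nu,\ j<\kappa}G_{ij}Y^{2\kappa i+\kappa-1-j}.$$
It has degree $n_0-\kappa$. If $\deg f<\kappa$, and we identify $f$ with its coefficient vector, the coefficient of $Y^{2\kappa i+\kappa-1}$ in $\beta f$ is $(Gf)_i$.

Use $d-1$ blocks of $m_0$ variables and one block of two variables. Thus $m=(d-1)m_0+2=O(\nu^{2/(d-1)})$, which has the stated size. A polynomial $P$ that is linear in each block encodes, bijectively, a pair $(f_0,f_1)$ of univariate polynomials of degree below $n_0$. Namely, the coefficient of $Y^e$ in $f_a$ is that of the monomial selected by the $d-1$ digits of $e$ in base $m_0$ and by the bit $a$.

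Each such coefficient is the value of $P$ at a point whose blocks are unit vectors. Each value $f_a(y)$ is also a value of $P$: put $(y^{em_0^{i-1}})_{0\le e<m_0}$ in block $i\le d-1$, and the unit vector selected by $a$ in the last block.

A random constraint consists of the following equations, all written in terms of values of $P$.

1. For each block, $P(\dots,ax+x',\dots)=aP(\dots,x,\dots)+P(\dots,x',\dots)$, where the scalar $a$, the vectors $x,x'$ and the other blocks are uniform.
2. $f_1(y)=\beta(y)f_0(y)$, for a uniform $y\in\mathbb F$.
3. For each of $s$ independent uniform indices $i<\nu$, the coefficient of $Y^{2\kappa i+\kappa-1}$ in $f_1$ is zero.

The width is $3d+2+s$. The list has one constraint for each outcome of the random choices.

(a) Take $f_0\ne0$ of degree below $\kappa$ such that $Gf_0$ has relative weight at most $\omega_1$, and take $f_1=\beta f_0$. Only the equations of type 3 can fail, and they do so with probability at most $s\omega_1$.

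(b) Let $P\ne0$. If $P$ is not linear in each block, the equations of type 1 hold with probability at most $2d/q$. If it is, but $f_1\ne\beta f_0$, the equation of type 2 holds with probability at most $2n_0/q$. Both bounds are below $\sigma$ for large $n$. In the remaining case $f_0\ne0$, and $\deg f_1<n_0$ forces $\deg f_0<\kappa$. So $Gf_0$ is a nonzero codeword, and the equations of type 3 hold with probability at most $(1-\omega_2)^s$. □

The second lemma is a matrix form of the well-known expansion of Grassmann graphs over large fields.

**Lemma 3.2** *Let $\Phi$ be an $m\times R$ matrix in which at least $e+1$ columns are uniform and independent and the others are fixed. Let $M$ be a uniform $R\times e$ matrix. For every function $g$ from $\mathbb F^{m\times e}$ to the unit ball of a Euclidean space,*
$$\mathbb E_\Phi\big\|\mathbb E_M\,g(\Phi M)-\mathbb Eg\big\|^2\le12/q.$$

**Proof.** For an $m\times(e+1)$ matrix $Y$, let $\tilde g(Y)$ be $g-\mathbb Eg$ evaluated at the first $e$ columns of $Y$. Let $G(Y)=\mathbb E_Q\,\tilde g(YQ)$, with $Q$ uniform in $\mathrm{GL}_{e+1}(\mathbb F)$. Then $G$ has mean zero, and is the orthogonal projection of $\tilde g$ onto the functions invariant under $Y\mapsto YQ$.

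Let $G'$ be the average of $G$ over the last column. It retains exactly those Fourier coefficients $\hat G(\Xi)$ for which the last column of the matrix $\Xi$ is zero. Now $\hat G(\Xi Q)=\hat G(\Xi)$, and for $\Xi\ne0$ the last column of $\Xi Q$ is zero with probability at most $1/q$. Hence $\|G'\|_2^2\le\|G\|_2^2/q$. Since $\tilde g$ does not depend on the last column,
$$\|G\|_2^2=\langle G,\tilde g\rangle=\langle G',\tilde g\rangle\le2\|G\|_2/\sqrt q,$$
so that $\|G\|_2^2\le4/q$.

For a uniform $R\times(e+1)$ matrix $M_1$ we have $\mathbb E_Mg(\Phi M)-\mathbb Eg=\mathbb E_{M_1}G(\Phi M_1)$. Except with probability $2/q$, the rows of $M_1$ matching the random columns of $\Phi$ have rank $e+1$. For each such $M_1$, the matrix $\Phi M_1$ is uniform. By convexity, the quantity in the statement is at most $4/q+4\cdot2/q$. □

**Definition 3.2** Given the list of Lemma 3.1 and a bounded integer $R\ge\ell+3$, put $R'=R-\ell-1$. The *subspace game* is played by two players who do not communicate. Draw a constraint $(U,W)$, extend $U$ by uniform columns to an $m\times R$ matrix $\Phi$, and draw a uniform $R\times R'$ matrix $M$.

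- The first player sees $W$ and $\Phi$. She either abstains or answers a *nonzero* $\Psi\in\mathcal P_R$ such that $\sum_iw_i\Psi(\mathbf e_i)=0$ for all $w\in W$.
- The second player sees $\Theta=\Phi M$ and answers some $\psi_\Theta\in\mathcal P_{R'}$.

They win if the first player answers and $\Psi\circ M=\psi_\Theta$.

**Lemma 3.3** *Let $\gamma\in(0,1)$ be a constant and $\sigma=\gamma^2/4$. If the formula is unsatisfiable, the players win with probability less than $\gamma$, even if they use randomness.*

**Proof.** Suppose that they win with probability at least $\gamma$. By averaging, we may take their strategies to be deterministic. Write $M=[z\,|\,M']$ and $x=\Phi z$. At a cost of $o(1)$, condition on $z_i\ne0$ for some $i>\ell$. Then $x$ is uniform.

Let $p_x\in\mathbb R^{\mathbb F}$ be the distribution of $\psi_{[x|\Theta']}(\mathbf e_1)$ for a uniform $m\times(R'-1)$ matrix $\Theta'$. Let $p'_x(a)$ be the probability, given $x$, that the first player answers and $\Psi(z)=a$. A win implies
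$$\Psi(z)=\psi_{[x|\Phi M']}(\mathbf e_1).$$

Fix the constraint, $z$ and $x$. Replacing column $i$ of $\Phi$ by $x$ is an invertible column operation, so it does not change the distribution of $\Phi M'$ given $\Phi$. The resulting matrix has $R'$ uniform independent columns, and its other columns are fixed. Apply Lemma 3.2 with $e=R'-1$, where $g(\Theta')$ is the unit vector of $\mathbb R^{\mathbb F}$ indexed by $\psi_{[x|\Theta']}(\mathbf e_1)$. It shows that the distribution of $\psi_{[x|\Phi M']}(\mathbf e_1)$ given $\Phi$ is at expected Euclidean distance $o(1)$ from $p_x$. Therefore
$$\gamma-o(1)\le\mathbb E_x\langle p_x,p'_x\rangle\le\big(\mathbb E_x\|p'_x\|^2\big)^{1/2}.$$

Draw a function $f:\mathbb F^m\to\mathbb F$ by choosing each $f(x)$ independently according to $p'_x$, with the missing probability spread uniformly over $\mathbb F$. Then $f(\Phi z)=\Psi(z)$ with probability at least $\gamma^2-o(1)$.

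The image under $\Phi$ of a uniform affine line of $\mathbb F^R$ is, up to statistical distance $o(1)$, a uniform line of $\mathbb F^m$, and $\Psi$ provides a polynomial of degree at most $d$ on it. The best polynomial for each line does at least as well. Hence, with probability at least $\gamma^2/3$, the function $f$ meets the hypothesis of Fact 2.2 with $\alpha=\gamma^2/2$. In that case it agrees with some element of $\mathcal P_m$ on at least a fraction $\gamma^2/3$ of the points.

There are at most $q^{(m+1)^d}$ polynomials, whereas $f$ has $q^m$ independent entries. By Hoeffding's inequality, with probability $1-o(1)$ the agreement of every $P\in\mathcal P_m$ with $f$ is at most $\mathbb E_x\,p'_x(P(x))+1/q+\gamma^2/24$. So some fixed $P$ has
$$\Pr[\Psi(z)=P(\Phi z)]\ge7\gamma^2/24-o(1).$$
By the Schwartz–Zippel lemma, $\Psi=P\circ\Phi$ with probability greater than $\gamma^2/4$. Whenever this happens, $P$ is nonzero and satisfies the constraint, because $\Phi\mathbf e_i=u_i$. This contradicts Lemma 3.1(b). □

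**Proof of Theorem 3.1.** (*Parameters*) For an integer $d\ge2$, choose a prime $p$ between $Cb(2d+2)$ and $2Cb(2d+2)$. Put
$$K=p^2,\qquad r=b(2d+2)p,\qquad\gamma=\big(8^{-K}/(2K)\big)^2,\qquad\sigma=\gamma^2/4.$$
Then $K\ge Cr$. With $\xi,b,C$ fixed, $\ln(1/\sigma)=O(d^2)$, so the number $u$ of Lemma 3.1 is $O(\log d)$. Fix $d$ so large that $c_0u/d<\eta$, and apply that lemma. Put $R=K(\ell+1)+1$ and $R'=R-\ell-1$.

(*Construction*) Index the $K$ positions by $J=\mathbb Z_p^2$. For a vector space $Z$, let $\Gamma(Z)\subseteq Z^J$ consist of the functions
$$(j_1,j_2)\mapsto\sum_{s=0}^{2d+1}y_s(j_1+sj_2),\qquad y_s:\mathbb Z_p\to Z\text{ arbitrary}.$$
This space contains the constant functions, and $|\Gamma(\mathbb F_2^b)|\le2^r$.

Let $V=\mathbb F^{m\times R'}\times\mathcal P_{R'}^*$ and $E=\mathcal P_R^*$. A random tuple $X$ is produced as follows.

1. Draw $(U,W)$ and $\Phi$ as in the subspace game. Let $E_0\subseteq E$ be the space of functionals $\Psi\mapsto\sum_iw_i\Psi(\mathbf e_i)$ with $w\in W$.
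2. Draw independent uniform $R\times R'$ matrices $M_j$, for $j\in J$. To $\alpha_j\in\mathcal P_{R'}^*$ associate $a_j\in E$, defined by $a_j(\Psi)=\alpha_j(\Psi\circ M_j)$.
3. Draw $(\alpha_j)_{j\in J}$ uniformly from the linear space $\mathcal A$ of all tuples for which $(a_j)_{j\in J}\in\Gamma(E)+E_0^J$.
4. Put $X_j=(\Phi M_j,\alpha_j)$.

The multiset $\mathcal X$ lists all outcomes. Each is repeated $|\mathcal P_{R'}|^K/|\mathcal A|$ times, so that a uniform element of $\mathcal X$ has the above distribution. This takes time $2^{O(m\log n)}\le2^{O(n^\eta)}$.

Let $L_j\subseteq\mathbb F^R$ be the column space of $M_j$. Call a family of these matrices *generic* if each has rank $R'$ and the annihilators of the corresponding $L_j$ are linearly independent subspaces. Each annihilator then has dimension $\ell+1$. Since $K(\ell+1)<R$, the whole family is generic with probability $1-o(1)$.

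For a generic family there are linear coordinates on $\mathbb F^R$ in which each $L_j$ is defined by the vanishing of its own group of $\ell+1$ coordinates, the groups being disjoint. Consider the basis of $E$ dual to the monomials in these coordinates. The map $\alpha_j\mapsto a_j$ is an isomorphism onto the subspace $E_j$ spanned by the duals of the monomials that avoid group $j$. We identify $\alpha_j$ with $a_j$. A monomial involves at most $d$ variables, and so:

$(*)$ *Each element of this basis of $E$ belongs to all but at most $d$ of the spaces $E_j$.*

(*Satisfiable case*) Take $P$ from Lemma 3.1(a). Fix an $\mathbb F_2$-linear surjection $\pi:\mathbb F\to\mathbb F_2^b$, and define
$$\Lambda(\Theta,\alpha)=\pi(\alpha(P\circ\Theta)).$$
Put $\Psi=P\circ\Phi$, so that $\Lambda(X_j)=\pi(a_j(\Psi))$.

Let $\mathcal G$ be the event that $P$ satisfies the constraint, the whole family is generic, and $\Psi(z_0)\ne0$ for some $z_0\in\bigcap_jL_j$. For a generic family, this intersection is a uniform one-dimensional subspace independent of $\Phi$. The image under $\Phi$ of a random nonzero point of it is uniform up to $o(1)$. As $P\neq0$, we get $\Pr[\mathcal G]\ge1-\xi-o(1)\ge1-2\xi$.

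Fix an outcome of steps 1 and 2 in $\mathcal G$. Since $E_0$ annihilates $\Psi$, the word $(a_j(\Psi))_{j\in J}$ lies in $\Gamma(\mathbb F)$. The functional $\mathrm{ev}$ of evaluation at $z_0$ belongs to every $E_j$. Hence, for each $c\in\Gamma(\mathbb F)$, the tuple $(c_j\,\mathrm{ev})_j$ belongs to $\mathcal A$, and adding it shifts the word by $\Psi(z_0)c$. So the word is uniform in $\Gamma(\mathbb F)$, and every colour $\Lambda(X_j)$ is uniform.

The shifts with $c_j=0$ leave $X_j$ unchanged. Given $X_j$, the word is thus uniform among the elements of $\Gamma(\mathbb F)$ with a prescribed $j$th entry. One of these is constant. Applying $\pi$, the word of colours is uniform on a coset in $\Gamma(\mathbb F_2^b)$ that contains a constant word. This coset has at most $2^r$ elements, which proves (a).

(*Unsatisfiable case*) Fix $i\in J$, and put $h=g_i-\mathbb E_Vg_i$. We show that
$$\Big|\mathbb E\,h(X_i)\prod_{j\ne i}g_j(X_j)\Big|\le\sqrt\gamma+o(1).\tag{1}$$
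Replacing the functions by their means one at a time then gives (b), with total error at most $K(\sqrt\gamma+o(1))\le8^{-K}$.

Fix the constraint, $\Phi$, and a generic family $(M_j)_{j\ne i}$. Let
$$\mathcal A'=\{a\in\Gamma(E)+E_0^J:\ a_j\in E_j\text{ for all }j\ne i\}.$$
This space does not depend on $M_i$.

The $2d+2$ lines $\{j\in J:j_1+sj_2=i_1+si_2\}$, for $0\le s\le2d+1$, meet pairwise only in $i$. Split them into two groups of $d+1$ lines, with unions $J_1$ and $J_2$. By $(*)$, for each basis element $e$ of $E$ there is a line in the first group such that $e\in E_j$ for all $j\ne i$ on it. The tuple equal to $e$ on this line and to zero elsewhere belongs to $\mathcal A'$. The same holds for the second group. Extending linearly, we obtain maps $\iota_1,\iota_2:E\to\mathcal A'$ such that $\iota_t(e)$ has $i$th entry $e$ and vanishes outside $J_t$.

In particular, $a\mapsto a_i$ maps $\mathcal A'$ onto $E$, and we may define
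$$D(e)=\mathbb E_{a\in\mathcal A'}\Big[\prod_{j\ne i}g_j(\Phi M_j,a_j)\ \Big|\ a_i=e\Big]=\sum_{\Psi\in\mathcal P_R}\hat D(\Psi)(-1)^{\mathrm{Tr}\,e(\Psi)},$$
where $\mathrm{Tr}$ is the trace from $\mathbb F$ to $\mathbb F_2$.

**Fact 3.1** *We have $\sum_\Psi|\hat D(\Psi)|\le1$. Moreover, $\hat D(\Psi)\ne0$ only if $E_0$ annihilates $\Psi$.*

Indeed, a uniform element of $\mathcal A'$ with $i$th entry $e$ can be written as $a^0+\iota_1(e')+\iota_2(e-e')$. Here $e'$ is uniform in $E$, and $a^0$ is uniform among the elements of $\mathcal A'$ with $i$th entry zero. Fix $a^0$. The factors with $j\in J_1\setminus\{i\}$ depend only on $e'$, and the remaining factors depend only on $e-e'$. So $D$ is an average of convolutions of two functions bounded by 1. The first claim follows from the Cauchy–Schwarz inequality and Parseval's identity. Adding an element of $E_0$ to the $i$th entry alone preserves $\mathcal A'$. Thus $D$ is invariant under the $\mathbb F$-subspace $E_0$, which gives the second claim.

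We return to (1). Write $\hat h_\Theta(\psi)=\mathbb E_\alpha\,h(\Theta,\alpha)(-1)^{\mathrm{Tr}\,\alpha(\psi)}$, and put $D=0$ when $(M_j)_{j\neq i}$ is not generic. If the whole family is generic, then $\mathcal A=\{a\in\mathcal A':a_i\in E_i\}$, and $a_i$ is uniform in $E_i$. Therefore the expectation in (1) equals, up to $o(1)$,
$$\mathbb E\sum_\Psi\hat D(\Psi)\,\hat h_{\Phi M_i}(\Psi\circ M_i).$$

The function $\Theta\mapsto\hat h_\Theta(0)$ has mean zero, and $\hat D(0)$ does not depend on $M_i$. Since $\Phi$ has $R'+1$ uniform columns, Lemma 3.2 shows that the term $\Psi=0$ contributes $o(1)$. By Fact 3.1 and Cauchy–Schwarz, the other terms contribute at most
$$\Big(\mathbb E\sum_{\Psi\ne0}|\hat D(\Psi)|\,\hat h_{\Phi M_i}(\Psi\circ M_i)^2\Big)^{1/2}\tag{2}$$
in absolute value.

Consider the subspace game with $M=M_i$. The first player draws $(M_j)_{j\ne i}$ privately. She answers each $\Psi\ne0$ with probability $|\hat D(\Psi)|$, and otherwise abstains. This is allowed by Fact 3.1. The second player answers each $\psi$ with probability at least $\hat h_\Theta(\psi)^2$, which is possible by Parseval's identity. They win with probability at least the square of (2). By Lemma 3.3, (2) is at most $\sqrt\gamma$. This proves (1). □

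## 4 Boolean databases

We now turn the tuples of $\mathcal X$ into attributes. A database tuple will have nulls on a few attributes that share a vertex.

**Theorem 4.1** *For all $\varepsilon\in(0,1)$ and $\eta>0$ there are a constant $N$ and a deterministic algorithm with running time $2^{O(n^\eta)}$ as follows. It maps a formula of size $n$ to an integer $k$ and a boolean database $T$ on attributes $I$, with at most $N$ nulls per tuple, such that:*

*(a) If the formula is satisfiable, $T$ is $\varepsilon$-universal, even using only rules with $|B|,|H|\ge k$.*

*(b) Otherwise, $|fr(S)-e^{-N|S|/|I|}|\le\varepsilon/3$ for every $S\subseteq I$. Moreover, $T$ is $\varepsilon$-independent, and every rule of size at least $k$ has support at most $\varepsilon$.*

**Proof.** We may take $\varepsilon$ rational. Let $\xi=\varepsilon/33$, and choose $b$ with $2^{-b}\le\xi$. Apply Theorem 3.1, and put
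$$\delta=2^{-r-b-2},\qquad N=\lceil1/(\xi\delta)\rceil,\qquad I=\mathcal X\times\{0,1\},\qquad k=\lceil\delta|I|\rceil.$$
Repeated elements of $\mathcal X$ give distinct attributes. Since $N\le2^{r+b+3}/\xi$ and $K\ge Cr$, we can choose $C$, depending only on $\xi$ and $b$, so that
$$4^{-K}\le\xi\qquad\text{and}\qquad8Ne^{-2\xi^2K}\le\xi.\tag{3}$$

Choose an attribute $(X,a)$ and a position $j$ uniformly, and let $v=X_j$. Let $\mu_v$ be the conditional distribution of the attribute given $v$. Its average over $v$ is the uniform distribution $\mu$ on $I$.

To generate a random tuple, draw $v$ in this way, and then draw $N$ attributes independently from $\mu_v$. Make these attributes null and all others 1. An itemset $S$ holds with probability $\mathbb E_v(1-\mu_v(S))^N$.

At most $|I|^N$ tuples can arise. Put into $T$ exactly $\lceil w|I|^N/\xi\rceil$ copies of each tuple of probability $w$. This rounding changes the probability of any event by at most $\xi$, and it respects the time bound. Every attribute is null in some tuple, so every rule is non-trivial.

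(a) For $\lambda\in\mathbb F_2^b$ and $a\in\{0,1\}$, let $S_{\lambda,a}$ be the set of attributes $(X,a)$ such that $X$ is monochromatic of colour $\lambda$. Theorem 3.1(a) gives
$$\mu(S_{\lambda,a})\ge\tfrac12(1-2\xi)2^{-b-r}\ge\delta,$$
so $|S_{\lambda,a}|\ge k$.

If $\lambda\ne\Lambda(v)$, then $\mu_v(S_{\lambda,a})=0$. By Markov's inequality, $\Pr[X\in\mathcal G\mid v]\ge1/2$ except with probability $4\xi$ over $v$. For such $v$ we have $\mu_v(S_{\Lambda(v),a})\ge2^{-r-2}\ge\delta$. The $N$ draws then miss $S_{\Lambda(v),a}$ with probability at most $e^{-N\delta}\le\xi$.

Let $(x,y,z)\in\Delta$. Replace each positive number among $x$, $y-x$ and $z-x$ by the largest multiple of $2^{-b}$ strictly below it. Choose $Q_0,Q_1\subseteq\mathbb F_2^b$ so that $Q_0\cap Q_1$, $Q_0\setminus Q_1$ and $Q_1\setminus Q_0$ have these three densities. Both are proper subsets, and the densities of $Q_0\cap Q_1$, $Q_0$, $Q_1$ are within $2\xi$ of $x,y,z$. Define
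$$B=\bigcup_{\lambda\notin Q_0}S_{\lambda,0},\qquad H=\bigcup_{\lambda\notin Q_1}S_{\lambda,1}.$$
These itemsets are disjoint and have size at least $k$.

Except with probability $6\xi$, the random tuple satisfies $B$ exactly when $\Lambda(v)\in Q_0$, and $H$ exactly when $\Lambda(v)\in Q_1$. The colour $\Lambda(v)$ is within statistical distance $2\xi$ of uniform. Including the rounding, the table of $B\Rightarrow H$ is within $11\xi$ of $(x,y,z)$.

(b) Fix $S\subseteq I$. Let $g(v)=1$ if $\mu_v(S)>\mu(S)$, and $g(v)=0$ for all other $v\in V$. Put $\bar g(X)=\frac1K\sum_jg(X_j)$. Since $\mu_v(S)-\mu(S)$ has mean zero,
$$\mathbb E_v|\mu_v(S)-\mu(S)|=2\,\mathbb E_v\big[g(v)(\mu_v(S)-\mu(S))\big]=2\,\mathbb E_{(X,a)}\big[\mathbf 1_S(X,a)\,(\bar g(X)-\mathbb E\bar g)\big].$$

Apply Theorem 3.1(b) with each $g_j$ equal to $g$ or $1-g$. It shows that the bits $g(X_j)$ are within statistical distance $4^{-K}$ of $K$ independent, identically distributed bits. By Hoeffding's inequality and (3),
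$$\Pr[\bar g(X)-\mathbb E\bar g>2\xi]\le e^{-2\xi^2K}+4^{-K}\le2e^{-2\xi^2K}.$$
Consequently,
$$\mathbb E_v|\mu_v(S)-\mu(S)|\le4\xi\mu(S)+4e^{-2\xi^2K}.\tag{4}$$

For $w,w'\ge0$ we have $|e^{-w'}-e^{-w}|\le2|w'-w|/(1+w)$. This is clear if $|w'-w|\ge(1+w)/2$. Otherwise both numbers are at least $\max(0,(w-1)/2)$, where the derivative of the exponential has absolute value at most $2/(1+w)$. Together with (3) and (4), this gives
$$\mathbb E_v\big|e^{-N\mu_v(S)}-e^{-N\mu(S)}\big|\le8\xi+8Ne^{-2\xi^2K}\le9\xi.$$

Also, $0\le e^{-Nw}-(1-w)^N\le Nw^2e^{-Nw}\le1/N\le\xi$ for $w\in[0,1]$. Including the rounding,
$$|fr(S)-e^{-N\mu(S)}|\le11\xi=\varepsilon/3.$$
Since $e^{-N\mu(S)}$ is multiplicative over disjoint itemsets, $T$ is $\varepsilon$-independent. Finally, $|S|\ge k$ implies $fr(S)\le e^{-N\delta}+11\xi\le\varepsilon$. □

**Theorem 4.2** *Let $0<\varepsilon<1/16$. Unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$, the problem $\mathrm{DETECT}_\varepsilon$ has no polynomial-time algorithm on boolean databases. The same holds on databases without nulls whose attributes, categorical or numeric, take only the values 0 and 1.*

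**Proof.** By Theorem 4.1, such an algorithm for boolean databases would decide satisfiability in time $2^{O(n^\eta)}$ for every $\eta>0$.

For the second statement, replace nulls by 0. Universality is preserved. In the unsatisfiable case, an atomic condition that excludes the value 1 has frequency at most $\varepsilon/3+N/|I|$, which is at most $\varepsilon$ for large $n$. A rule containing such a condition has both $x\le\varepsilon$ and $yz\le\varepsilon$. Every other atomic condition is either always true or equivalent to $A=1$. So the database remains $\varepsilon$-independent. □

## 5 Categorical databases

A condition $A\neq u$ excludes just one value, and an attribute occurs at most once in a rule. This limits the conditions that the analysis must control, and allows a polynomial-time reduction. The proof uses two standard devices for Label Cover: random colourings of the labels, and hiding a question among dummy questions, as in Feige and Kilian [8].

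**Theorem 5.1** *For every $0<\varepsilon<1/16$, the problem $\mathrm{DETECT}_\varepsilon$ is NP-hard on categorical databases without nulls, with unrestricted domain sizes and with conditions $A=u$ and $A\ne u$.*

**Proof.** Choose a rational $0<\xi\le\varepsilon/15$ and $b$ with $2^{-b}\le\xi$. Choose $\gamma>0$ and an integer $D\ge2$ such that
$$2^{b+2}\sqrt{\gamma+1/D}\le\xi^2.$$
Take an instance from Fact 2.3, and put $N=\lceil2|\Sigma|^D/\xi\rceil$. By taking disjoint copies, assume $|\mathcal U|\ge N^2/\xi$.

The attributes are the triples $(\bar u,\lambda,a)\in\mathcal U^D\times\mathbb F_2^b\times\{0,1\}$. To generate a tuple, choose a uniform $v\in\mathcal V$ and a uniform function $\chi:\Sigma'\to\mathbb F_2^b$. Then make $N$ independent *draws*, each as follows.

1. Choose a uniform position $i\le D$ and a uniform neighbour $u_i$ of $v$. Choose the other entries of $\bar u$ uniformly in $\mathcal U$.
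2. Choose uniform $\bar s\in\Sigma^D$ and $a\in\{0,1\}$, and put $\lambda=\chi(\pi_{u_iv}(s_i))$.
3. Give the value $\bar s$ to the attribute $(\bar u,\lambda,a)$, unless it already has a value.

All other attributes are left blank. Some attribute is drawn twice with probability at most $N^2/|\mathcal U|\le\xi$.

Polynomially many tuples can arise. Round their probabilities to multiplicities as in Theorem 4.1, with error $\xi$. Replicate the database until $|T|\ge|I|/\xi$. Finally, fill the blanks of each tuple with a fresh value used in no other tuple.

(*Completeness*) Fix a labelling $L$ satisfying all edges, and put $\Lambda=\chi(L(v))$, which is uniform. Let $S_{\lambda,a}$ be the conjunction, over all $\bar u$, of the atomic conditions
$$(\bar u,\lambda,a)\ne(L(u_1),\dots,L(u_D)).$$
Each of them fails on some tuple.

Given $v$ and $\chi$, a draw produces a pair of an attribute and a value forbidden by $S_{\lambda,a}$ with probability $1/(2|\Sigma|^D)$ if $\lambda=\Lambda$, and with probability 0 otherwise. In the first case, all $N$ draws avoid these pairs with probability at most $\xi$.

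Given a table, choose $Q_0,Q_1$ as in Theorem 4.1(a). Take $B=\bigwedge_{\lambda\notin Q_0}S_{\lambda,0}$ and $H=\bigwedge_{\lambda\notin Q_1}S_{\lambda,1}$. Except with probability $3\xi$, these hold exactly when $\Lambda\in Q_0$ and $\Lambda\in Q_1$, respectively. So the given table is realized within $6\xi$.

(*Soundness*) First consider a conjunction of atomic conditions $A\ne\bar s$ with $\bar s\in\Sigma^D$. View it as a set $S$ of forbidden pairs, with at most one pair per attribute. Let $\mu_{v,\chi}(S)$ be the probability that a draw lies in $S$, and let $\mu(S)$ be its mean. Then
$$\mu_{v,\chi}(S)=\frac1{2|\Sigma|^D}\sum_{\lambda,a}\varphi_{\lambda,a},\qquad\varphi_{\lambda,a}=\sum_{s'\in\Sigma'}w_v^{\lambda,a}(s')\,\mathbf 1[\chi(s')=\lambda].$$
Here $w_v^{\lambda,a}(s')$ is the probability, over step 1, that $S$ forbids some value $\bar s$ for $(\bar u,\lambda,a)$ and that $\pi_{u_iv}(s_i)=s'$. Fix $\lambda$ and $a$, and drop them from the notation. We bound the variance of $\varphi$.

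Given $v$, the variance over $\chi$ is at most $\sum_{s'}w_v(s')^2\le\max_{s'}w_v(s')$. Label $v$ by a maximizing $s'$. Label each $u$ by placing it at a random position $i$ of an otherwise uniform $\bar u$, and taking entry $i$ of the forbidden value, if there is one. This labelling satisfies, in expectation, at least a fraction $\mathbb E_v\max_{s'}w_v(s')$ of the edges. Hence the mean conditional variance is at most $\gamma$.

Next, let $F(\bar u)$ indicate that $S$ mentions $(\bar u,\lambda,a)$. Then $\mathbb E[\varphi\mid v]=2^{-b}\,\mathbb E[F\mid v]$. For uniform $\bar u$, put $F_i(u)=\mathbb E[F\mid u_i=u]-\mathbb EF$. These are orthogonal components of $F$, so $\sum_i\|F_i\|_2^2\le1$. Moreover,
$$\mathbb E[F\mid v]-\mathbb EF=\frac1D\sum_i\mathbb E_{u\sim v}F_i(u),$$
where $u$ is a uniform neighbour of $v$. By convexity, this has mean square at most $1/D$.

Thus $\mathrm{Var}\,\varphi\le\gamma+1/D$, and
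$$N\,\mathbb E|\mu_{v,\chi}(S)-\mu(S)|\le\frac2\xi\,2^{b+1}\sqrt{\gamma+1/D}\le\xi.$$
Replacing $(1-w)^N$ by $e^{-Nw}$ costs at most $\xi$, and so do repeated draws and rounding, each. Hence $|fr(S)-e^{-N\mu(S)}|\le4\xi$.

Any other atomic condition $A\ne u$ excludes at most one tuple, so all such conditions together change a frequency by at most $|I|/|T|\le\xi$. Since $\mu$ is additive, every rule without equalities has $|x-yz|\le15\xi$.

Finally, an equality $A=u$ has frequency at most $N/|\mathcal U|+\xi\le2\xi$. A rule containing one has $x\le2\xi$ and $yz\le2\xi$. So $T$ is $\varepsilon$-independent. □

By contrast, deciding whether there is a rule of high confidence and prescribed minimum size is in P on databases without nulls [1, Theorem 3.3].

## 6 Further complexity results

Call a promise problem *hard* if it is NP-hard on the categorical databases of Theorem 5.1 and, unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$, has no polynomial-time algorithm on boolean databases.

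**Theorem 6.1** *Let $\rho:\Delta\to\mathbb R$ be continuous. Let $\rho_0$ be its maximum over the independent tables, and $\rho_1$ its maximum over $\Delta$. For all constants $\rho_0<s_0<s_1<\rho_1$, it is hard to tell whether some non-trivial rule has index at least $s_1$ or every rule has index at most $s_0$.*

**Proof.** By compactness, for small enough $\varepsilon$ every table with $|x-yz|\le\varepsilon$ has index at most $s_0$. By continuity, for small enough $\varepsilon$ every table within $\varepsilon$ of a maximizer has index at least $s_1$. Apply Theorems 4.2 and 5.1. □

For leverage, $(\rho_0,\rho_1)=(0,1/4)$. For entropy gain, $(\rho_0,\rho_1)=(0,1)$. Hence estimating the best entropy gain within any constant additive error below $1/2$ is hard, whereas the constant answer $1/2$ always has error at most $1/2$.

Lift and chi-square are not continuous on all of $\Delta$. They are covered by the next result, which also combines them with support and confidence.

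**Theorem 6.2** *For all constants $s,\zeta\in(0,1)$, it is hard to distinguish the following cases.*

*(a) Some non-trivial rule has support at least $s$, confidence at least $1-\zeta$, lift at least $1/s-\zeta$, and chi-square at least $1-\zeta$.*

*(b) The database is $\zeta$-independent. Every rule of support at least $\zeta$ has lift in $[1-\zeta,1+\zeta]$, and every rule with $fr(B),fr(H)\in[\zeta,1-\zeta]$ has chi-square at most $\zeta$.*

*Here $\zeta$ is taken small enough, in terms of $s$, for the two cases to be disjoint.*

**Proof.** Let $\varepsilon$ be small in terms of $s$ and $\zeta$. In an $\varepsilon$-universal database, a rule whose table is within $\varepsilon$ of $(s+\varepsilon,s+\varepsilon,s+\varepsilon)$ satisfies (a). In an $\varepsilon$-independent database, $x\ge\zeta$ implies $|x/(yz)-1|\le\varepsilon/(\zeta-\varepsilon)$, and $y,z\in[\zeta,1-\zeta]$ implies that chi-square is at most $\varepsilon^2/\zeta^4$. □

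Finally, the problem of finding a frequent rule of size at least $k$ is NP-complete at every fixed threshold in $(0,1)$ [1, Theorem 6.1]. Under our stronger assumption, it remains intractable with an almost full gap.

**Theorem 6.3** *Fix $\zeta\in(0,1/2)$. Unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$, no polynomial-time algorithm, given a boolean database and $k$, tells whether the largest support of a non-trivial rule of size at least $k$ is at least $1-\zeta$ or at most $\zeta$. The same holds for $\theta$-gain, with thresholds $1-\theta-\zeta$ and $\zeta$, for every fixed $0<\theta<1-2\zeta$.*

**Proof.** Apply Theorem 4.1 with $\varepsilon=\zeta/2$, using the table $(1,1,1)$ in case (a). In case (b), gain never exceeds support. □

## 7 Conclusions

We have shown that, for rules of unrestricted length, a database displaying every form of association cannot be efficiently told from one displaying almost none, under the assumptions listed in Figure 1. This gives the worst-case additive approximability of the entropy index, whose analysis was asked for in [1]. It also shows that no other continuous index that ranks some dependent table above all independent ones avoids the difficulty.

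Two limits should be noted. Our boolean reduction takes subexponential time, and we have not proved that $\mathrm{DETECT}_\varepsilon$ is NP-hard on boolean databases. A polynomial-time version of Theorem 3.1 would give this, with no change to the argument of Section 4. Moreover, indices that are not functions of the table alone, such as improvement, are outside the scope of Theorem 6.1.

| Quantity | Gap | Boolean databases | Categorical databases (with $\neq$) | Reference |
|---|---|---|---|---|
| tables realized, within $\varepsilon$ | all vs. only independent ones | not in P† | NP-hard | Th. 4.2, 5.1 |
| continuous index $\rho$ | $\rho_1-\zeta$ vs. $\rho_0+\zeta$ | not in P† | NP-hard | Th. 6.1 |
| entropy gain | $1-\zeta$ vs. $\zeta$ | not in P† | NP-hard | Th. 6.1 |
| leverage | $1/4-\zeta$ vs. $\zeta$ | not in P† | NP-hard | Th. 6.1 |
| lift, at support $\ge s$ | $1/s-\zeta$ vs. $1+\zeta$ | not in P† | NP-hard | Th. 6.2 |
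| chi-square, with $y,z\in[\zeta,1-\zeta]$ | $1-\zeta$ vs. $\zeta$ | not in P† | NP-hard | Th. 6.2 |
| support, at size $\ge k$ | $1-\zeta$ vs. $\zeta$ | not in P† | | Th. 6.3 |

Figure 1: Summary of the results, for every sufficiently small constant $\zeta>0$. The mark † means "unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$".
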